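\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Res}{Res}
\allowdisplaybreaks

\title{A GEODESIC REGULARISATION ALGORITHM WITH OPTIMAL OBJECTIVE EVALUATION
COMPLEXITY FOR EQUALITY CONSTRAINED OPTIMIZATION WITH SEMIDEFINITE REDUCED HESSIANS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many second-order evaluations of the objective are needed to find an $\eps$-KKT point of a nonlinear equality constrained problem whose reduced Lagrangian Hessian is positive semidefinite at feasible points. We assume a feasible starting point, a bounded objective gap and, near a level set, bounded derivatives, Lipschitz Hessians and a Jacobian of uniformly full rank. The worst case over all dimensions is $\Theta(\eps^{-8/7})$. The upper bound is attained by a deterministic algorithm which predicts each proximal step along a geodesic of the feasible set and corrects the prediction by convex tangential subproblems. It evaluates the constraints $O(\eps^{-5/4})$ times, and only $O(\eps^{-8/7})$ times if they have six bounded derivatives. The lower bound holds for randomized algorithms, even when the constraints are smooth and known in advance.
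\end{abstract}

\section{Introduction}

Nonlinear equality constraints arise in optimal control, engineering design and many other areas. Sequential quadratic programming (SQP) methods and their composite step variants are standard tools for such problems. Their analysis often assumes that the Hessian of the Lagrangian, or its approximation, has no negative curvature on the null space of the constraint Jacobian.

Cubic regularisation supplies worst-case guarantees. Without constraints, it reduces the gradient norm to $\eps$ in $O(\eps^{-3/2})$ evaluations \cite{NP,CGT}, and this order is optimal \cite{CDHS}. Pei, Wang, Song, Gao and Zhu \cite{Pei} combined it with composite steps and a line search filter. They proved global convergence, stressed that semidefiniteness on the null space suffices for this, and left open the worst-case cost of finding an $\eps$-KKT point. Dimou and O'Neill \cite{DO} have since proved an $O(\eps^{-3/2})$ bound for a sequential cubic method with no curvature assumption. This does not tell us what semidefiniteness is worth. If the constraints are affine and the objective is convex, then $\eps^{-6/7}$ evaluations suffice, up to logarithms, for a bounded initial objective gap \cite{Dvu}. For nonlinear constraints we know of no earlier bound below $\eps^{-3/2}$ in these terms.

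For exact Hessians, semidefiniteness on the null space means that the objective is convex along the geodesics of the feasible set \cite{Rap}. Accelerated first-order methods for geodesically convex problems are given in \cite{MRP} and its references. Negative curvature is known to make these problems harder \cite{HM,CB22,CB23,Wu}. The closest higher-order work is that of Han \cite{Han}, who recovers the Euclidean exponents under a bounded-curvature condition. Han also shows that they fail on growing hyperbolic balls, without a matching upper bound in that regime. We meet the same difficulty, since a solution may lie at distance of order $1/\eps$ along the feasible set.

In this paper, we impose the semidefiniteness condition of \cite{Pei} on the exact Hessian at feasible points. Under Assumptions G of Section~\ref{sec3}, which also include a feasible starting point and uniform smoothness and regularity, we prove that the optimal dimension-independent number of objective evaluations is
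\[
\Theta(\eps^{-8/7})
\]
(Theorems~\ref{upper} and~\ref{lower}). If the constraints have six bounded derivatives, this is also the optimal total number of objective and constraint evaluations. Thus semidefiniteness lowers the exponent $3/2$, but curved constraints rule out the convex exponent $6/7$.

The exponent has a simple explanation. A proximal point method whose steps have constant length needs $O(1/\eps)$ steps. We predict each step by following a geodesic, and show that the squared prediction errors have a bounded sum while the residual is being halved. A typical error is therefore $\sqrt\eps$. At that scale the proximal subproblem has an accurate convex model, which can be solved in $O(\eps^{-1/7})$ evaluations. For the lower bound, we construct a convex function on hyperbolic space which forces this cost on each unit of a path of length $1/\eps$. We then realize it by regular equality constraints.

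Several ingredients have precedents. Descent along geodesics goes back to Luenberger \cite{Lue}. For affine constraints, the key inequality \eqref{key} is an inexact form of the firm nonexpansiveness of proximal maps \cite{Roc}. The reduction to Euclidean convexity on small balls appears in \cite{CB22}, and our convex subproblems are solved by the method of \cite{KG}. The lower bound uses a chain of cubic terms as in \cite{ASS}, random directions as in \cite{CDHS}, and the divergence of geodesics as in \cite{HM,CB22}. To our knowledge, the predictor, the function \eqref{F} and the resulting exponent are new.

Section~\ref{sec2} describes the algorithm, and Section~\ref{sec3} bounds its complexity. Section~\ref{sec4} proves the lower bound. Section~\ref{sec5} discusses the limits of these results.

\medskip
\noindent\textbf{Notation:}
$\|\cdot\|$ is the Euclidean norm or the induced norm of a linear or multilinear map, and $B(y,r)$ is a closed ball. We write $s_+=\max\{s,0\}$. We fix a smooth function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,3]$ and $\chi=0$ on $[4,\infty)$.

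\section{Geodesic regularisation algorithm}\label{sec2}

We consider the problem
\begin{equation}\label{prob}
\underset{x\in\R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad c(x)=0,
\end{equation}
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are twice continuously differentiable. An \emph{evaluation} of $f$, or of $c$, returns its value and first two derivatives at one point. No other work is counted.

Let $\cM$ be the feasible set, $g=\nabla f$, and $A$ the Jacobian of $c$. Where $A$ has full row rank, put
\[
A^+=A^T(AA^T)^{-1},\quad P=I-A^+A,\quad G=Pg,\quad \lambda=(A^+)^Tg,\quad
H=\nabla^2f-\sum_i\lambda_i\nabla^2c_i .
\]
As in \cite{Pei}, the residual is $\Res(x)=\max\{\|G(x)\|,\|c(x)\|\}$. We call $x$ an $\eps$-KKT point if $\Res(x)\le\eps$.

The algorithm has three positive parameters $\alpha,\Lambda,\theta$, which depend only on the constant $M$ of Assumptions G. It maintains a regularisation weight $\mu$, which starts at $\mu_0=M/\alpha$ and is occasionally halved. For $\nu>0$ we write $\rho_\nu=\theta\sqrt\nu$.

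Feasibility is restored by the normal steps
\begin{equation}\label{normal}
x\leftarrow x-A(x)^+c(x).
\end{equation}
We denote by $\cR(x)$ the first point of this iteration, started at $x$, at which $\|c\|\le\rho_\mu^4$.

Next we describe the predictor. The geodesics of $\cM$ solve
\begin{equation}\label{geo}
\gamma''=\Gamma(\gamma,\gamma'),\qquad \Gamma(x,v):=-A(x)^+\nabla^2c(x)[v,v].
\end{equation}
Every solution satisfies
\begin{equation}\label{along}
(c\circ\gamma)''=0,\qquad (f\circ\gamma)''=\gamma'^TH(\gamma)\gamma' .
\end{equation}
We integrate \eqref{geo} over $[0,1]$ by $\lceil\rho_\mu^{-1/2}\rceil$ steps of equal size $\tau$. With $\bar A=A(x+\tau v/2)$, one step is
\begin{equation}\label{scheme}
x^+=x+\tau v+\tfrac12\tau^2\Gamma(x,v),\qquad
v^+=v-\bar A^T\bigl(A(x^+)\bar A^T\bigr)^{-1}\bigl(A(x^+)-A(x)\bigr)v .
\end{equation}
The velocity update is in the spirit of RATTLE \cite{And}. If the additional assumption (G5) below holds, we use instead $\lceil\rho_\mu^{-1/4}\rceil$ steps of the classical fourth-order Runge--Kutta method.

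The predictor supplies a proximal centre $w$ and a starting point $\hat x$. The corrector then approximately minimizes over $\cM$, for $\nu=\mu_0,\mu_0/2,\dots,\mu$, the functions
\[
\Phi_\nu(x)=f(x)+\frac\mu2\|x-w\|^2+\frac{\nu-\mu}2\|x-\hat x\|^2 .
\]
Its tangential model at a point $x$ is built as follows. Let $\rho=\rho_\nu$, and define
\[
\ell=\Phi_\nu-\bar\lambda^Tc,\qquad \bar\lambda=(A(x)^+)^T\nabla\Phi_\nu(x),\qquad
\varphi(u)=x+u+\tfrac12\Gamma(x,u)\quad(u\in\ker A(x)).
\]
Let $q$ be the second-order Taylor polynomial of $\ell\circ\varphi$ at $0$. The model is
\begin{equation}\label{model}
\Psi(u)=\Psi_0(u)+\Lambda(\|u\|-\rho)_+^3,\qquad
\Psi_0(u)=q(u)+\chi(\|u\|/\rho)\bigl(\ell(\varphi(u))-q(u)\bigr).
\end{equation}
An evaluation of $\Psi$ costs at most one evaluation of $f$ and one of $c$. Lemma~\ref{trial} shows that $\Psi$ is convex, so the following refinement of the method of Monteiro and Svaiter \cite{MS} applies.

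\begin{theorem}[Kovalev and Gasnikov \cite{KG}; see also \cite{CHJJS}]\label{convex}
Let $\Psi$ be a convex function on a Euclidean space, with an $L$-Lipschitz Hessian and a minimizer of norm at most $D$. Given $L$, $D$ and $\delta>0$, a deterministic method finds $u$ with $\Psi(u)\le\min\Psi+\delta$. The number of evaluations is at most an absolute constant times $1+(LD^3/\delta)^{2/7}$.
\end{theorem}

We use it with $D=3\rho$, $\delta=\rho^4$, and $L$ a fixed multiple of $\Lambda$. The complete method can now be stated.

\medskip
\noindent\textbf{Algorithm 2.1.} Geodesic regularisation for problem \eqref{prob}.
\begin{description}\itemsep0pt
\item[Step 0.] Given a feasible $x_0$, set $\hat g_0=G(x_0)$, $\mu=\mu_0$ and $k=0$.
\item[Step 1.] If $\Res(x_k)\le\eps$, return $x_k$.
\item[Step 2.] Integrate \eqref{geo} from $(x_k,-\hat g_k/\mu)$ as described above, obtaining $(\tilde x,\tilde v)$ at time $1$. Set $w=\tilde x-\tilde v$ and $\hat x=\cR(\tilde x)$.
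\item[Step 3.] Compute $x_{k+1}$ by Algorithm 2.2. Set $\hat g_{k+1}=\mu P(x_{k+1})(w-x_{k+1})$.
\item[Step 4.] If $\|\hat g_{k+1}\|\le\mu\alpha/2$, halve $\mu$. In either case increase $k$ by one and go to Step 1.
\end{description}

\noindent\textbf{Algorithm 2.2.} Corrector.
\begin{description}\itemsep0pt
\item[Step 0.] Set $x=\hat x$ and $\nu=\mu_0$.
\item[Step 1.] Set $\rho=\rho_\nu$ and $d=P(x)\nabla\Phi_\nu(x)$.
\item[Step 2.] If $\|d\|>\Lambda\rho^2$, set $x^+=\cR(x-\rho^2d/\|d\|)$. Otherwise find $u$ with $\Psi(u)\le\min\Psi+\rho^4$ by Theorem~\ref{convex}, and set $x^+=\cR(\varphi(u))$.
\item[Step 3.] If $\Phi_\nu(x^+)\le\Phi_\nu(x)-\rho^4$, accept the trial point: set $x=x^+$ and go to Step 1.
\item[Step 4.] If $\nu=\mu$, return $x$. Otherwise halve $\nu$ and go to Step 1.
\end{description}

\section{Worst-case complexity}\label{sec3}

\noindent\emph{Assumptions} G. For a known constant $M\ge1$, let
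\[
S=\{x\in\cM: f(x)\le f(x_0)+1\},\qquad X=\{x\in\R^n:\dist(x,S)<1/M\}.
\]
\begin{description}\itemsep0pt
\item[(G1)] $c(x_0)=0$, and $f\ge f(x_0)-M$ on $S$.
\item[(G2)] The first and second derivatives of $f$ and $c$ have norm at most $M$ on $X$. The second derivatives are $M$-Lipschitz on every segment in $X$.
\item[(G3)] On $X$, the matrix $A$ has full row rank and smallest singular value at least $1/M$.
\item[(G4)] $v^TH(x)v\ge0$ for all $x\in\cM\cap X$ and $v\in\ker A(x)$.
\end{description}
The following assumption is made only where we say so.
\begin{description}
\item[(G5)] $c$ is of class $C^6$ on $X$, and its derivatives of orders $1,\dots,6$ have norm at most $M$ there.
\end{description}

The parameters are chosen in this order: $\alpha\le1$ small, then $\Lambda\ge1$ large, then $\theta$ small. All lemmas of this section assume (G1)--(G4) and such a choice. The letter $C$ denotes constants depending only on $M$. The constants $C_\alpha$, and those implied by $O_\alpha(\cdot)$, may also depend on $\alpha$, but not on $\Lambda$ or $\theta$. In evaluation counts, $O(\cdot)$ may depend on all three parameters, and so ultimately only on $M$. Since $\nu\le M/\alpha$, all radii $\rho_\nu$ are small when $\theta$ is small. In particular, we may assume $\Lambda\rho_\nu\le1$.

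\subsection{Preliminary results}

When the initial point is understood, $\gamma_v$ denotes the solution of \eqref{geo} with initial velocity $v$.

\begin{lemma}\label{local}
There is $r\in(0,1)$, depending only on $M$, such that the following hold for every $y\in S$, with $\Omega=\cM\cap B(y,r)$.
\begin{enumerate}\itemsep0pt
\item[(i)] From any $x\in B(y,r)$, iteration \eqref{normal} at least halves $\|c\|$ at each step, stays within $C\|c(x)\|$ of $x$, and converges to a feasible point $\pi(x)$.
\item[(ii)] Let $x\in\Omega$, and let $v,\bar v\in\ker A(x)$ have norm at most $4r$. The curves $\gamma_v,\gamma_{\bar v}$ from $x$ lie in $\cM\cap X$ on $[0,1]$, have constant speed, and satisfy $\|\gamma_v''-\gamma_{\bar v}''\|\le\|v-\bar v\|/8$.
\item[(iii)] For $x,x'\in\Omega$, there is such a curve from $x$ with $\gamma_v(1)=x'$ and $\|x'-x\|\le\|v\|\le2\|x'-x\|$.
\item[(iv)] Along the curves in (ii), for any $z\in B(y,r)$,
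\[
0\le(f\circ\gamma_v)''\le C\|v\|^2,\qquad \|v\|^2\le\bigl(\|\gamma_v-z\|^2\bigr)''\le3\|v\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A normal step has length at most $M\|c\|$ and leaves a violation of at most $M^3\|c\|^2/2$. Since $\|c(x)\|\le Mr$, part (i) follows for small $r$.

By \eqref{along}, $\gamma_v$ remains feasible. Its speed is constant because $\Gamma$ is orthogonal to $\ker A$. Hence it stays in $B(y,5r)\subset X$. On this ball, and for speeds at most $4r$, the map $\Gamma$ is $Cr$-Lipschitz. The maximum $E$ of $\|\gamma_v''-\gamma_{\bar v}''\|$ on $[0,1]$ therefore satisfies $E\le Cr(\|v-\bar v\|+E)$. This gives (ii).

It follows that the maps
\begin{equation}\label{sixteenth}
v\mapsto\gamma_v(1)-x-v=\int_0^1(1-t)\gamma_v''\,dt,\qquad
v\mapsto\mathcal I(v):=\gamma_v(1)-\gamma_v'(1)-x=-\int_0^1t\gamma_v''\,dt
\end{equation}
are $\frac1{16}$-Lipschitz and vanish at $0$. By the contraction principle, $P(x)(\gamma_v(1)-x')=0$ has a solution with $\|v\|\le2\|x'-x\|$. Then $\gamma_v(1)-x'$ lies in the range of $A(x)^T$, so
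\[
0=\|c(\gamma_v(1))-c(x')\|\ge(1/M-Cr)\|\gamma_v(1)-x'\| .
\]
This proves (iii). Part (iv) follows from \eqref{along}, (G4) and $(\|\gamma_v-z\|^2)''=2\|v\|^2+2(\gamma_v-z)^T\Gamma(\gamma_v,\gamma_v')$.
\end{proof}

The next lemma shows that \eqref{scheme} has order two, although $\Gamma$ is only Lipschitz.

\begin{lemma}\label{integrate}
Let $y\in S$, and let $v\in\ker A(y)$ satisfy $\|v\|\le2\alpha$. If the integration starts within $e_0\le\alpha$ of $(y,v)$, then it ends within $C(e_0+\rho_\mu)$ of $(\gamma_v(1),\gamma_v'(1))$.
\end{lemma}

\begin{proof}
Consider one step of \eqref{scheme} from exact data $(x,v)=(\gamma(0),\gamma'(0))$ on a geodesic. Since $\gamma''$ is Lipschitz, $\|x^+-\gamma(\tau)\|\le C\tau^3$. Write $\gamma''=A(\gamma)^Ta$. Here $a$ is bounded and Lipschitz, and $A(\gamma)$ has a bounded Lipschitz derivative. Expand $A(\gamma)$ at $\tau/2$, and use $\int_0^\tau(t-\tau/2)\,dt=0$ and $\|\bar A-A(\gamma(\tau/2))\|\le C\tau^2$. This gives
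\[
\|\gamma'(\tau)-v-\bar A^T\bar a\|\le C\tau^3,\qquad \bar a=\int_0^\tau a\,dt .
\]
Since $\|A(x^+)\gamma'(\tau)\|\le C\tau^3$, we obtain $\|A(x^+)v+A(x^+)\bar A^T\bar a\|\le C\tau^3$. The matrix $A(x^+)\bar A^T$ has a bounded inverse for small $\alpha$, and $A(x)v=0$. Hence $\|v^+-\gamma'(\tau)\|\le C\tau^3$.

For arbitrary data near $(y,0)$,
\[
(A(x^+)-A(x))v=\tau\int_0^1\nabla^2c\bigl(x+s(x^+-x)\bigr)\bigl[v+\tfrac\tau2\Gamma(x,v),v\bigr]\,ds,
\]
and the integral is bounded and Lipschitz in $(x,v)$. So one step is a $(1+C\tau)$-Lipschitz map. By induction the error never exceeds $C(e_0+\tau^2)$, and $\tau^2\le\rho_\mu$.

Under (G5), $\Gamma$ has four bounded derivatives. The Runge--Kutta step then has local error $C\tau^5$ and is $(1+C\tau)$-Lipschitz \cite[Section II.3]{HNW}. The error is at most $C(e_0+\tau^4)$, and $\tau^4\le\rho_\mu$.
\end{proof}

\subsection{Cost of the corrector}

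In this subsection we suppose that, for some $y\in S$,
\begin{equation}\label{setting}
\|G(y)\|\le2\mu\alpha,\qquad\|w-y\|\le\alpha/4,\qquad\|\hat x-y\|\le3\alpha,\qquad\|c(\hat x)\|\le\rho_\mu^4 .
\end{equation}
Let $y^\nu$ minimize $\Phi_\nu$ over the compact set $\Omega$. The \emph{prediction error} is $s=\|\hat x-y^\mu\|$. By Lemma~\ref{local}(iv),
\begin{equation}\label{strong}
\tfrac12\nu\|v\|^2\le(\Phi_\nu\circ\gamma_v)''\le C(1+\nu)\|v\|^2 .
\end{equation}

\begin{lemma}\label{minimizer}
For $\mu\le\nu\le\mu_0$ we have $\|y^\nu-y\|\le12\alpha$, $P(y^\nu)\nabla\Phi_\nu(y^\nu)=0$ and $\|y^\nu-\hat x\|\le s\le15\alpha$. Moreover,
\begin{equation}\label{growth}
\tfrac14\nu\|x-y^\nu\|^2\le\Phi_\nu(x)-\Phi_\nu(y^\nu)\le C(1+\nu)\|x-y^\nu\|^2\qquad(x\in\Omega).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{setting}, $\|P(y)\nabla\Phi_\nu(y)\|\le3\nu\alpha$. If $\gamma_v$ joins $y$ to $y^\nu$, then \eqref{strong} gives $0\ge-3\nu\alpha\|v\|+\nu\|v\|^2/4$. So $\|v\|\le12\alpha<r$, and $y^\nu$ is a stationary point on $\cM$. Now \eqref{growth} follows from \eqref{strong}. Finally, adding $\Phi_\nu(y^\nu)\le\Phi_\nu(y^\mu)$ and $\Phi_\mu(y^\mu)\le\Phi_\mu(y^\nu)$ gives $(\nu-\mu)(\|y^\nu-\hat x\|^2-s^2)\le0$.
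\end{proof}

\begin{lemma}\label{trial}
In Step 2 of Algorithm 2.2, suppose that $\|x-y\|\le r/2$ and $\|c(x)\|\le\rho_\mu^4$. Then $\|x^+-x\|\le4\rho$. If $\|d\|>\Lambda\rho^2$, the trial point is accepted. Otherwise Theorem~\ref{convex} applies to $\Psi$, uses $O(\nu^{-1/7})$ evaluations, and yields
\begin{equation}\label{ball}
\Phi_\nu(x^+)\le\min\{\Phi_\nu(x'):x'\in\cM\cap B(x,\rho)\}+C_\alpha\rho^4 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\|d\|>\Lambda\rho^2$. The tangential step lowers $\Phi_\nu$ by at least $\rho^2\|d\|-C_\alpha\rho^4$ and leaves $\|c\|\le C\rho^4$. Restoration moves the point by at most $C\rho^4$. The total decrease is at least $(\Lambda-C_\alpha)\rho^4\ge\rho^4$, by the choice of $\Lambda$.

Now let $\|d\|\le\Lambda\rho^2\le\rho$. Since $\nabla\ell(x)=d$,
\begin{equation}\label{smallgrad}
\nabla\ell=O_\alpha(\rho)\quad\text{on }B(x,5\rho).
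\end{equation}
For $\|u\|\le3\rho$ and a unit vector $v\in\ker A(x)$, Taylor expansion and the definition of $\Gamma$ give
\begin{equation}\label{chart}
c(\varphi(u))=O_\alpha(\rho^3),\qquad A(\varphi(u))\,\varphi'(u)v=O_\alpha(\rho^2).
\end{equation}
Put $x'=\pi(\varphi(u))$ and $v'=P(x')\varphi'(u)v$. Then $x'=\varphi(u)+O_\alpha(\rho^3)$ and $v'=\varphi'(u)v+O_\alpha(\rho^2)=v+O_\alpha(\rho)$. Using \eqref{smallgrad}, we obtain
\begin{align*}
\nabla^2\Psi_0(u)[v,v]
&=\nabla^2\ell(\varphi(u))[\varphi'(u)v,\varphi'(u)v]+\nabla\ell(\varphi(u))^T\Gamma(x,v)\\
&=\nabla^2\ell(x')[v',v']+\nabla\ell(x')^T\Gamma(x',v')+O_\alpha(\rho^2).
\end{align*}
The two main terms form the second derivative of $\ell$ along the geodesic from $x'$ with velocity $v'$. Since $\ell=\Phi_\nu$ on $\cM$, \eqref{strong} shows that the whole expression is at least $\nu/4-C_\alpha\theta^2\nu\ge0$. Thus $\Psi_0$ is convex on $\|u\|\le3\rho$.

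On $\|u\|\le4\rho$, the $j$th derivative of $\ell\circ\varphi-q$ is $O_\alpha(\rho^{3-j})$ for $j\le2$, and its Hessian is $C_\alpha$-Lipschitz. The $j$th derivative of the cutoff is $O_\alpha(\rho^{-j})$. So $\nabla^2\Psi_0$ is $C_\alpha$-Lipschitz everywhere, and $\nabla^2\Psi_0(u)\succeq-C_\alpha\|u\|I$. For $\|u\|\ge3\rho$, the Hessian of $(\|u\|-\rho)_+^3$ is at least $\|u\|I$. Hence $\Psi$ is convex for $\Lambda\ge C_\alpha$, and its Hessian is $C\Lambda$-Lipschitz.

On the sphere $\|u\|=3\rho$ we have $\Psi(u)\ge\Psi(0)-3\Lambda\rho^3+8\Lambda\rho^3>\Psi(0)+\rho^4$. By convexity, the minimizers of $\Psi$ and the computed point $u$ lie inside this sphere. The cost in Theorem~\ref{convex} is $O(\rho^{-2/7})=O(\nu^{-1/7})$. Also $\|x^+-x\|\le4\rho$, and \eqref{smallgrad} and \eqref{chart} give
\[
\Phi_\nu(x^+)=\ell(x^+)+\bar\lambda^Tc(x^+)=\ell(\varphi(u))+O_\alpha(\rho^4)\le\min\Psi+C_\alpha\rho^4 .
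\]

Finally, let $x'\in\cM\cap B(x,\rho)$ be arbitrary, and write $x'=x+u'+n'$ with $u'=P(x)(x'-x)$. Expanding $c(x')=0$ at $x$ gives first $n'=O_\alpha(\rho^2)$, and then $n'=\frac12\Gamma(x,u')+O_\alpha(\rho^3)$. So $x'=\varphi(u')+O_\alpha(\rho^3)$, and $\Phi_\nu(x')=\ell(x')=\Psi(u')+O_\alpha(\rho^4)$. This proves \eqref{ball}.
\end{proof}

\begin{lemma}\label{corrector}
Algorithm 2.2 uses $O\bigl(\mu^{-1/7}(1+s^2/\mu)\bigr)$ evaluations of $f$ and $c$. Its output satisfies
\[
\|x-y^\mu\|\le\rho_\mu,\qquad\|P(x)\nabla\Phi_\mu(x)\|\le\Lambda\rho_\mu^2,\qquad\|c(x)\|\le\rho_\mu^4 .
\]
\end{lemma}

\begin{proof}
We show by induction that all accepted points lie in $B(y,r/2)$, and that each level $\nu$ ends with
\begin{equation}\label{end}
\|x-y^\nu\|\le\rho_\nu,\qquad\Phi_\nu(x)-\Phi_\nu(y^\nu)\le C_\alpha\rho_\nu^4 .
\end{equation}
Replacing an iterate $x$ by $\pi(x)$ moves it by at most $C\rho_\nu^4$ and changes $\Phi_\nu$ by $O_\alpha(\rho_\nu^4)$.

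At the start of level $\nu$,
\begin{equation}\label{start}
\Phi_\nu(x)-\Phi_\nu(y^\nu)\le C\nu s^2+C_\alpha\rho_\nu^4 .
\end{equation}
For $\nu=\mu_0\ge1$, this follows from Lemma~\ref{minimizer}. At later levels, \eqref{end} for $2\nu$ gives
\[
\Phi_\nu(x)\le\Phi_{2\nu}(x)\le\Phi_{2\nu}(y^\nu)+C_\alpha\rho_\nu^4\le\Phi_\nu(y^\nu)+\tfrac12\nu s^2+C_\alpha\rho_\nu^4 .
\]
Every accepted point $x^+$ also satisfies \eqref{start}, and $\pi(x^+)\in\Omega$ by Lemma~\ref{trial}. Hence \eqref{growth} gives $\|x^+-y\|\le C\alpha+C_\alpha\theta\le r/2$. Each accepted step lowers $\Phi_\nu$ by at least $\rho_\nu^4=\theta^4\nu^2$. So the level has $O(1+s^2/\nu)$ trials.

Consider its last, rejected trial. By Lemma~\ref{trial}, $\|d\|\le\Lambda\rho^2$, and \eqref{ball} holds with $x$ in place of $x^+$. Suppose that the geodesic from $\pi(x)$ to $y^\nu$ is longer than $\rho/2$. By \eqref{strong} and the stationarity of $y^\nu$, the function $\Phi_\nu$ drops by at least $\nu\rho^2/16=\rho^4/(16\theta^2)$ on its initial arc of length $\rho/2$. That arc lies in $B(x,\rho)$, which contradicts \eqref{ball} for small $\theta$. Thus $y^\nu\in B(x,\rho)$, and \eqref{end} follows from \eqref{ball}. Its constant does not depend on those in \eqref{start}.

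Each restoration costs $O(\log(2\mu_0/\mu))$ evaluations. The total cost is therefore
\[
O\Bigl((1+s^2/\mu)\sum_\nu\bigl(\nu^{-1/7}+\log(2\mu_0/\mu)\bigr)\Bigr)
=O\bigl(\mu^{-1/7}(1+s^2/\mu)\bigr).\qedhere
\]
\end{proof}

\subsection{Optimality}

Put $y_0=x_0$. In iteration $k$ of Algorithm 2.1, take $y=y_k$ in the previous subsection, and let $y_{k+1}=y^\mu$ and $s_k=s$. These points are used only in the analysis. With the weight $\mu$ of iteration $k$, define
\[
v_k=-G(y_k)/\mu,\qquad v_k^+=-G(y_{k+1})/\mu .
\]
Whenever \eqref{setting} holds, stationarity gives $G(y_{k+1})=\mu P(y_{k+1})(w-y_{k+1})$. By Lemma~\ref{corrector}, there is then a constant $C_1$, depending only on $M$, such that
\begin{equation}\label{track}
\|x_{k+1}-y_{k+1}\|+\|\hat g_{k+1}-G(y_{k+1})\|/\mu\le C_1\rho_\mu .
\end{equation}

The next lemma is the core of the upper bound. It shows that a large prediction error forces a decrease of the projected gradient.

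\begin{lemma}\label{keylemma}
Suppose that
\begin{equation}\label{invariant}
y_k\in S,\qquad\|v_k\|\le2\alpha,\qquad\|x_k-y_k\|+\|\hat g_k-G(y_k)\|/\mu\le3C_1\rho_\mu .
\end{equation}
Then \eqref{setting} holds with $y=y_k$, and
\begin{align}
\|v_k^+\|^2+\tfrac16s_k^2&\le\|v_k\|^2+C\rho_\mu^2,\label{key}\\
f(y_{k+1})&\le f(y_k)+\tfrac12\mu\bigl(\alpha^2/16-\|v_k^+\|^2\bigr).\label{decrease}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $k$ from $v_k$ and $v_k^+$. All geodesics start at $y_k$. By Lemmas~\ref{integrate} and~\ref{local}(i),
\[
\|w-y_k-\mathcal I(v)\|\le C\rho_\mu,\qquad\|\hat x-\gamma_v(1)\|\le C\rho_\mu .
\]
Since $\|\mathcal I(v)\|\le\alpha/8$ and $\|\gamma_v(1)-y_k\|\le2\alpha$, condition \eqref{setting} holds.

Let $\gamma_a$ join $y_k$ to $y_{k+1}$, and put $b=\gamma_a'(1)$. Then $\|b\|=\|a\|$, the vector $b$ is tangent at $y_{k+1}$, and $y_{k+1}=y_k+b+\mathcal I(a)$. As $v^+=P(y_{k+1})(y_{k+1}-w)$, \eqref{sixteenth} gives
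\begin{equation}\label{errors}
\|v^+-b\|\le\tfrac1{16}\|a-v\|+C\rho_\mu,\qquad s_k\le\tfrac{17}{16}\|a-v\|+C\rho_\mu .
\end{equation}
The derivative of $f\circ\gamma_a$ is nondecreasing, which means that $b^Tv^+\le a^Tv$. Because $\|b\|=\|a\|$, this is equivalent to
\[
\|v^+\|^2+\|v-a\|^2\le\|v\|^2+\|v^+-b\|^2 .
\]
By \eqref{errors}, $\|v^+-b\|^2\le\frac12\|a-v\|^2+C\rho_\mu^2$ and $s_k^2\le3\|a-v\|^2+C\rho_\mu^2$. This proves \eqref{key}.

Inequality \eqref{decrease} follows from $\Phi_\mu(y_{k+1})\le\Phi_\mu(y_k)$, together with $\|y_k-w\|\le\alpha/4$ and $\|y_{k+1}-w\|\ge\|v^+\|$.
\end{proof}

\begin{theorem}\label{upper}
Suppose that (G1)--(G4) hold and $0<\eps\le1$. With parameters depending only on $M$, Algorithm 2.1 returns an $\eps$-KKT point after $O(\eps^{-8/7})$ evaluations of $f$ and $O(\eps^{-5/4})$ evaluations of $c$. If (G5) also holds, both numbers are $O(\eps^{-8/7})$. The implied constants depend only on $M$.
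\end{theorem}

\begin{proof}
A \emph{stage} consists of the iterations that use the same $\mu$. We verify \eqref{invariant} by induction. It holds for $k=0$, since $\|G(x_0)\|\le M=\mu_0\alpha$. Its last condition follows at the next iteration from \eqref{track}, even if $\mu$ is halved, because $2\sqrt2<3$.

If iteration $k$ does not halve $\mu$, then $\|\hat g_{k+1}\|>\mu\alpha/2$, so $\|v_k^+\|\ge3\alpha/8$. By \eqref{decrease}, $f(y_{k+1})\le f(y_k)-\mu\alpha^2/32$. An iteration that halves $\mu$ raises $f$ by at most $\mu\alpha^2/32$. These increases total at most $M\alpha/16\le1$. Hence $y_{k+1}\in S$, and by (G1) a stage has at most
\[
1+\frac{32(M+1)}{\mu\alpha^2}\le\frac{C_\alpha}\mu
\]
iterations.

At the start of a stage, $\|\hat g_k\|\le\mu\alpha$, so $\|v_k\|\le3\alpha/2$. Sum \eqref{key} over the iterations $j$ of the stage up to the current one, and use $\rho_\mu^2=\theta^2\mu$. We get
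\begin{equation}\label{sum}
\|v_k^+\|^2+\frac16\sum_js_j^2\le\frac94\alpha^2+C_\alpha\theta^2\le4\alpha^2 .
\end{equation}
This completes the induction.

By Lemma~\ref{corrector} and \eqref{sum}, the correctors of one stage use
\[
O\Bigl(\mu^{-1/7}\sum_j(1+s_j^2/\mu)\Bigr)=O(\mu^{-8/7})
\]
evaluations. The predictors evaluate only $c$. Each costs $O(\mu^{-1/4})$, or $O(\mu^{-1/8})$ under (G5), and the stage has $O(1/\mu)$ of them.

Finally, $G(x_{k+1})=\hat g_{k+1}+P(x_{k+1})\nabla\Phi_\mu(x_{k+1})$. At the end of a stage, Lemma~\ref{corrector} therefore gives
\[
\Res(x_{k+1})\le\max\{\mu\alpha/2+\Lambda\theta^2\mu,\ \theta^4\mu^2\}\le\mu\alpha .
\]
So every stage that is started has $\mu\alpha\ge\eps/2$. Summing the geometric series over the stages proves the theorem.
\end{proof}

\section{Lower bound}\label{sec4}

We first construct a hard convex function on hyperbolic space. We then reproduce a large ball of that space, to any required accuracy, inside the feasible set of regular constraints. In this section $C$ denotes absolute constants, and $N$ is a sufficiently large integer.

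\subsection{A convex function on hyperbolic space}

Let $\HH$ be the set of points $p=(t,\eta)\in\R\times\R^d$ with the hyperbolic metric $dt^2+e^{2t}\|d\eta\|^2$. Put $p_0=(0,0)$. The geodesic equations are $\ddot t=e^{2t}\|\dot\eta\|^2$ and $\ddot\eta=-2\dot t\dot\eta$. Hence, for any fixed $a\in\R^d$, the vector $u=e^t(\eta-a)$ satisfies
\begin{equation}\label{hyp}
\ddot u=u,\qquad\ddot t=1-\dot t^2=\|\dot u-\dot tu\|^2\le2\|\dot u\|^2+2\|u\|^2
\end{equation}
along every geodesic of unit speed.

The \emph{standard chart} at $(\bar t,\bar\eta)$ is $(z,\xi)\mapsto(\bar t-\log z,\ \bar\eta+e^{-\bar t}\xi)$, for $|z-1|\le\frac12$ and $\|\xi\|\le1$. In every such chart the metric is $z^{-2}(dz^2+\|d\xi\|^2)$.

Let $C_0\ge1$ be an absolute constant, to be fixed in Lemma~\ref{gconvex}, and set
\[
T=N^7,\quad\kappa=N^{-4},\quad\beta=\frac\kappa{2N},\quad t_*=\frac T{60C_0},\quad
K=\Bigl\lfloor\frac{Nt_*}4\Bigr\rfloor,\quad q=e^{-1/N}.
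\]
Given orthonormal vectors $v_1,\dots,v_K\in\R^d$, let $a=\sum_iq^iv_i$ and $u=e^t(\eta-a)$. Write $u_i=v_i^Tu$ and $u_0=0$. Define
\[
\sigma=\Bigl(\kappa^3+N^2\sum_{i=1}^K\bigl(|u_i-qu_{i-1}|-\beta\bigr)_+^3\Bigr)^{1/3},\qquad
r(t,\sigma)=\sum_{i=1}^Ke^tq^i\,\chi\Bigl(\frac{e^tq^i}\sigma\Bigr)v_i,
\]
and
\begin{equation}\label{F}
F(p)=\psi(t)+\|u+r(t,\sigma)\|^2+C_0N\sigma^2,\qquad\psi(t)=\tfrac14\bigl(t_*e^{t/t_*-1}-t\bigr).
\end{equation}
The term $\psi\ge0$ creates a long descent along the geodesic $\eta=a$. It is not convex across that geodesic. Adding $\|u\|^2$ would repair this, but would reveal $a$. The shift $r$ cancels the undiscovered part of $a$, and the last term restores the convexity lost by shifting.

We record two estimates. Since $u_i=\sum_{j\le i}q^{i-j}(u_j-qu_{j-1})$, H\"older's inequality and the bounds $(1-q^{3/2})^{-1}\le N$ and $(1-q)^{-1}\le2N$ give
\begin{equation}\label{sup}
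|u_i|\le\sigma+2N\beta\le2\sigma .
\end{equation}
Next, the $i$th coordinate of $r$ is $\sigma\omega(t-\log\sigma-i/N)$, where $\omega(s)=e^s\chi(e^s)$. The function $\omega$ and its first three derivatives are bounded by $Ce^s$ and vanish for $s\ge\log4$. Summing geometric series, we obtain
\begin{equation}\label{tail}
\|\partial_t^j\partial_\sigma^kr\|_1\le CN\sigma^{1-k},\qquad
\|\partial_t^j\partial_\sigma^kr\|\le C\sqrt N\sigma^{1-k}\qquad(j+k\le3).
\end{equation}
Here $\|\cdot\|_1$ refers to the coordinates along $v_1,\dots,v_K$. Each coordinate of $r$ is at most $4\sigma$. These constants do not depend on $K$ or $C_0$.

\begin{lemma}\label{gconvex}
For a suitable absolute constant $C_0$, the Riemannian Hessian of $F$ is positive definite on $\HH$.
\end{lemma}

\begin{proof}
We differentiate along a geodesic of unit speed. As a function of $u$, $\sigma$ is convex and of class $C^2$, and $u^T\nabla\sigma\ge(\sigma^3-\kappa^3)/\sigma^2$. Since $\ddot u=u$ and $\sigma\ge\kappa$,
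\begin{equation}\label{sigmadd}
\sigma\ddot\sigma\ge\sigma^2-\kappa^2\ge0 .
\end{equation}
By \eqref{tail} and $|\dot t|,|\ddot t|\le1$,
\[
\|\dot r\|^2\le CN(\sigma^2+\dot\sigma^2),\qquad
\|\ddot r\|_1\le CN(\sigma+\dot\sigma^2/\sigma+\ddot\sigma).
\]
Also,
\[
\frac{d^2}{ds^2}\|u+r\|^2=2\|\dot u+\dot r\|^2+2\|u\|^2+2r^Tu+2(u+r)^T\ddot r .
\]
The first term is at least $\|\dot u\|^2-2\|\dot r\|^2$. We bound the last two by pairing \eqref{sup} with the $\ell_1$ estimates. Then \eqref{sigmadd} shows that, for an absolute constant $C_0\ge1$,
\begin{align*}
\frac{d^2}{ds^2}\|u+r\|^2
&\ge\|\dot u\|^2+2\|u\|^2-C_0N(\sigma^2+\dot\sigma^2+\sigma\ddot\sigma)\\
&\ge\|\dot u\|^2+2\|u\|^2-C_0N\kappa^2-C_0N\frac{d^2}{ds^2}\sigma^2 .
\end{align*}
This fixes $C_0$. Now use $N\kappa^2=1/T$, \eqref{hyp} and $\psi'\ge-\frac14$. We find
\[
\ddot F\ge\psi''\dot t^2+\tfrac14(1-\dot t^2)-C_0/T .
\]
For $t\ge-t_*$ we have $\psi''\ge1/(30t_*)=2C_0/T$, and so $\ddot F\ge C_0/T$.

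For $t<-t_*$ we have $e^t\le\kappa\le\sigma$, so $u+r=e^t\eta$. Applying \eqref{hyp} with $a=0$, and \eqref{sigmadd}, gives $\ddot F\ge\psi''\dot t^2+\frac34(1-\dot t^2)>0$.
\end{proof}

\begin{lemma}\label{smooth}
We have $F\ge0$ and $F(p_0)\le T$. The set $\{F\le2T\}$ lies within distance $R-2$ of $p_0$, where $R=CT$. In the standard chart at any point of this set, the first two derivatives of $F$ and the Lipschitz constant of its Hessian are at most $CT$.
\end{lemma}

\begin{proof}
At $p_0$ we have $u=-a$, so only the term $i=1$ contributes to the sum in $\sigma$. Thus $F(p_0)\le t_*+CN^{7/3}\le T$.

Let $p_*=(t_*,a)$. By \eqref{tail}, $\|u\|^2\le2\|u+r\|^2+2\|r\|^2\le CF$. The inequality $e^s-1-s\ge|s|-1$ gives $|t-t_*|\le4\psi+t_*$. Moving first in $\eta$ and then in $t$, we get
\begin{equation}\label{distance}
\dist(p,p_*)\le\|u\|+|t-t_*|\le C(F(p)+T).
\end{equation}
This proves the claim about the level set.

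Consider the chart at a point $(\bar t,\bar\eta)$ of this set. Put $U=zu$ and $\Sigma=z\sigma$. Then $U$ is a translate of $\xi$, and
\[
F=\psi(\bar t-\log z)+z^{-2}\bigl(\|U\|^2+E\bigr),\qquad
E=2U^Tr(\bar t,\Sigma)+\|r(\bar t,\Sigma)\|^2+C_0N\Sigma^2 .
\]
Throughout the chart, $\|U\|^2\le CT$ and $\kappa/2\le\Sigma\le CN^3$. The first three derivatives of $\psi$ are bounded there, since $\bar t\le Ct_*$.

The function $\Sigma$ is the $\ell_3$ norm of the positive part of the vector with entries $\kappa z$ and $N^{2/3}(\pm(U_i-qU_{i-1})-\beta z)$. This vector is affine in $(z,\xi)$. Its linear part has norm at most $CN^{2/3}$ into $\ell_3$, because $\beta K^{1/3}\le1$. Write $D^3$ for the local Lipschitz constant of the second derivative. By H\"older's inequality, $\|D^k(\Sigma^3)\|\le CN^{2k/3}\Sigma^{3-k}$, and hence
\[
\|D^k\Sigma\|\le CN^{2k/3}\Sigma^{1-k}\qquad(k=1,2,3).
\]
As a function of $(U,\Sigma)$, $E$ is affine in $U$. By \eqref{sup} and \eqref{tail}, $|\partial_\Sigma^kE|\le CN\Sigma^{2-k}$ and $\|\partial_U\partial_\Sigma^kE\|\le C\sqrt N\Sigma^{1-k}$. The chain rule gives
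\[
\|D^kE\|\le CN^{1+2k/3}\Sigma^{2-k}\qquad(0\le k\le3).
\]
For $k\le2$ this is at most $CT$, because $\Sigma\le CN^3$. For $k=3$ it is at most $CN^3/\kappa=CT$.
\end{proof}

Call $p=(t,\eta)$ \emph{$j$-blind} if $|e^tv_i^T\eta|<\beta/2$ for all $i\ge j$. Let $F_j$ be obtained from $F$ by deleting the terms $i>j$ from $\sigma$, and by replacing $\chi$ with $1$ in the terms $i>j$ of $r$. Those terms of $r$ then cancel the corresponding terms of $-e^ta$. So $F_j$ depends only on $v_1,\dots,v_j$.

\begin{lemma}\label{blind}
If $p$ is $j$-blind, then $F=F_j$ near $p$. If $p$ is $K$-blind, then $\|\grad F(p)\|\ge1/C$.
\end{lemma}

\begin{proof}
Blindness is an open condition. At a $j$-blind point and for $i>j$, we have $|u_i-qu_{i-1}|=|e^t(v_i-qv_{i-1})^T\eta|<\beta$. By \eqref{sup}, also $e^tq^i\le|u_i|+\beta/2\le3\sigma$. This proves the first claim.

Let $p$ be $K$-blind. If $t\le t_*/2$, then $F(p)\ge\psi(t_*/2)\ge t_*/40$. Otherwise $3\sigma\ge e^tq^K\ge e^{t_*/4}$, and again $F(p)\ge t_*/40$. On the other hand, $F(p_*)\le CN\kappa^2\le1$. Convexity and \eqref{distance} give
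\[
\|\grad F(p)\|\ge\frac{F(p)-F(p_*)}{\dist(p,p_*)}\ge\frac1C .\qedhere
\]
\end{proof}

\subsection{Realization by equality constraints}

Let $\HH_s$ be the open ball of radius $s$ about $p_0$. The next lemma uses a classical positive definite kernel on hyperbolic space; see \cite{FH}.

\begin{lemma}\label{embed}
There is an absolute constant $\delta\in(0,1)$ with the following property. For all $d$, $R$ and $\tau>0$ there are an integer $n_1$ and a smooth map $\Theta:\HH\times\R^{n_1}\to\R^{n_1+d+1}$ such that:
\begin{enumerate}\itemsep0pt
\item[(i)] $\Theta$ maps $\HH_{R+3}\times\{\|y\|<\delta\}$ diffeomorphically onto an open set $\mathcal T$. In standard charts, the derivatives of orders $1,\dots,6$ of this diffeomorphism and of its inverse are bounded by $C$.
\item[(ii)] On $\HH_{R+3}$, the metric induced by $\Theta(\cdot,0)$ is within $\tau$ of the hyperbolic metric in the $C^1$ norm.
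\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=k(p)$ be the coordinate of $p$ in the Klein model, the open unit ball of $\R^{d+1}$. Define
\[
\iota(p)=\sqrt{1-\|k\|^2}\,\bigl(1,\ k,\ k\otimes k,\ k\otimes k\otimes k,\dots\bigr).
\]
This Hilbert space valued series converges with all its derivatives, uniformly on compact sets. It satisfies
\[
\langle\iota(p),\iota(p')\rangle=\frac{\sqrt{(1-\|k\|^2)(1-\|k'\|^2)}}{1-k^Tk'}=\frac1{\cosh\dist(p,p')} .
\]
So $\|\iota(p)-\iota(p')\|^2=2-2/\cosh\dist(p,p')$, and $\iota$ induces the hyperbolic metric.

In a standard chart, $\cosh\dist=1+(|z-z'|^2+\|\xi-\xi'\|^2)/(2zz')$. The squared norm of a directional derivative of $\iota$ is a directional derivative of the kernel. Hence the derivatives of $\iota$ up to order seven are bounded by an absolute constant.

Let $J:\HH\to\R^{n_1}$ be a truncation of $\iota$. It obeys the same bounds, and we can make it arbitrarily $C^2$-close to $\iota$ on $\HH_{R+3}$. Let $W(p)$ be the Jacobian of $J$ in the orthonormal frame $(-\partial_t,e^{-t}\partial_\eta)$. In any standard chart, this frame is $z$ times the coordinate frame. Set
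\[
\Theta(p,y)=\bigl(J(p)+y-WW^Ty,\ W^Ty\bigr).
\]
Then (ii) holds for a long enough truncation, and $\Theta$ has bounded derivatives up to order six for $\|y\|\le1$.

In the chart at $p$, the derivative of $\Theta$ at $(p,0)$ is $(h,y)\mapsto(Wh+y-WW^Ty,W^Ty)$. This map is orthogonal if $W^TW=I$. So it is within $\frac14$ of an orthogonal map for a long enough truncation. Consequently, on a ball of absolute radius about $(p,0)$, the map $\Theta$ is injective and its inverse has bounded derivatives.

Finally, suppose that $\Theta(p,y)=\Theta(p',y')$ with $\|y\|,\|y'\|<\delta$. Then $\|J(p)-J(p')\|\le2\delta$. For a long enough truncation, $\|\iota(p)-\iota(p')\|\le3\delta$, and so $\dist(p,p')\le C\delta$ when $\delta$ is small. Local injectivity now gives $(p,y)=(p',y')$.
\end{proof}

We take the variables $x=(x',b)\in\R^{n_1+d+1}\times\R$. For $x'\in\mathcal T$, write $(p,y)=\Theta^{-1}(x')$. Let $\zeta_0(p)\in[0,1]$ be a smooth nonincreasing function of $\dist(p,p_0)$, equal to $1$ on $\HH_R$ and to $0$ outside $\HH_{R+1}$. Put $\zeta=\zeta_0(p)\chi(10\|y\|/\delta)$. Let $\zeta_1$ be smooth, compactly supported in $\mathcal T$, and equal to $1$ near the support of $\zeta$. Extending the products by zero outside $\mathcal T$, define
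\begin{equation}\label{instance}
f(x)=\zeta_1\frac{F(p)}T+b,\qquad c(x)=\bigl(\zeta_1y,\ \zeta b-1\bigr),\qquad x_0=(\Theta(p_0,0),1).
\end{equation}
Neither $c$ nor $x_0$ depends on $v_1,\dots,v_K$. To allow any multiplier and any rank of $A$, we use the residual
\[
\Res_*(x)=\max\Bigl\{\min_\lambda\|g(x)-A(x)^T\lambda\|,\ \|c(x)\|\Bigr\}.
\]
It equals $\Res(x)$ wherever the latter is defined.

\begin{lemma}\label{valid}
Let $\tau$ be small enough, depending on $N$ and $d$. For every choice of $v_1,\dots,v_K$, problem \eqref{instance} satisfies (G1)--(G5) with an absolute constant $M$. Moreover, $\Res_*(x)\ge1/(CT)$ whenever $x'\notin\mathcal T$ or $p$ is $K$-blind.
\end{lemma}

\begin{proof}
Suppose that $\|c(x)\|<\delta/4$. Then $\zeta b>0$. Hence $x'\in\mathcal T$, $b>0$, $\zeta_1=1$ and $\|y\|<\delta/4$. Near such a point,
\begin{equation}\label{near}
f=F(p)/T+b,\qquad c=(y,\ \zeta_0(p)b-1).
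\end{equation}
In particular, feasible points have $y=0$ and $b=1/\zeta_0(p)\ge1$. Together with $0\le F$ and $F(p_0)\le T$, this proves (G1) and shows that $F(p)\le2T$ on $S$.

By Lemmas~\ref{smooth} and~\ref{embed}(i), for a large absolute $M$ the following holds on $X$. The point $p$ lies in $\HH_R$ and in a standard chart centred in $\{F\le2T\}$, and $c=(y,b-1)$. The same lemmas then give (G2), (G3) and (G5).

By \eqref{along}, condition (G4) says that $F$ has a semidefinite Hessian in the induced metric. Its hyperbolic Hessian is positive definite by Lemma~\ref{gconvex}. The closure of $\HH_R$ and the set of orthonormal $K$-tuples are compact. So (G4) follows from Lemma~\ref{embed}(ii) when $\tau$ is small.

For the last claim we may assume $\|c(x)\|<\delta/4$, so that \eqref{near} holds and $p\in\HH_{R+1}$. Move $p$ with unit hyperbolic speed, keeping $y$ and $\zeta_0(p)b$ fixed. Then $A(x)\dot x=0$ and $\|\dot x\|\le C+|\dot b|$.

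If $p\in\HH_R$, move in the direction of $\grad F$. Then $\dot b=0$, and $\dot F\ge1/C$ by Lemma~\ref{blind}. If $p\notin\HH_R$, move radially away from $p_0$. Then $\dot b\ge0$, and convexity gives $\dot F\ge(F(p)-F(p_0))/(R+1)\ge T/(R+1)\ge1/C$. In both cases, for every $\lambda$,
\[
\|g(x)-A(x)^T\lambda\|\ge\frac{\dot F/T+\dot b}{C+\dot b}\ge\frac1{CT}.\qedhere
\]
\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $M,C,\eps_0>0$ with the following property. For each $\eps\in(0,\eps_0]$ there are dimensions $n,m$, a $C^\infty$ map $c:\R^n\to\R^m$ and a point $x_0$. For any deterministic or randomized algorithm that knows $c$ and makes at most $\eps^{-8/7}/C$ evaluations of the objective, there is an objective $f$ such that (G1)--(G5) hold and the output $x$ satisfies $\Res_*(x)>\eps$ with probability at least $9/10$.
\end{theorem}

\begin{proof}
Let $N$ be the largest integer for which the bound $1/(CT)$ of Lemma~\ref{valid} exceeds $\eps$. Then $K-1\ge N^8/C\ge\eps^{-8/7}/C$. Since $R$ does not depend on $d$, we may choose
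\[
d\ge K+40K^2\beta^{-2}\sinh^2(R+3).
\]
Construct \eqref{instance} with a uniformly random orthonormal tuple $v_1,\dots,v_K$.

We may assume that the algorithm makes $K-1$ queries, and we regard its output as query $K$. Run it in a simulation in which query $j$ is answered with $F_j$ in place of $F$. Let $p_j=(t_j,\eta_j)$ be the hyperbolic coordinate of query $j$. If $x'\notin\mathcal T$, the answer does not involve $F$, and we put $p_j=p_0$.

The point $p_j$ depends only on the random seed and on $v_1,\dots,v_{j-1}$. By \eqref{hyp} with $a=0$, we have $\|e^{t_j}\eta_j\|\le\sinh(R+3)$. Given $v_1,\dots,v_{j-1}$, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. Chebyshev's inequality gives
\[
\Pr\bigl(|e^{t_j}v_i^T\eta_j|\ge\beta/2\bigr)\le\frac{4\sinh^2(R+3)}{\beta^2(d-K)}\le\frac1{10K^2}.
\]
Thus, with probability at least $9/10$, every $p_j$ is $j$-blind. On this event the simulation agrees with the true run by Lemma~\ref{blind}, and the output has $\Res_*>\eps$ by Lemma~\ref{valid}. By averaging, the same probability bound holds for some fixed tuple.
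\end{proof}

\section{Conclusion and discussion}\label{sec5}

For every sufficiently large fixed $M$, the optimal dimension-independent number of objective evaluations under (G1)--(G4) is $\Theta(\eps^{-8/7})$. Under (G1)--(G5), the optimal total number of evaluations has the same order. Neither randomization nor complete knowledge of the constraints improves it. The two proofs identify the same costs: a path of length $1/\eps$ must be followed, and each unit of it requires $\eps^{-1/7}$ evaluations.

These results have limits. If the constraints have only Lipschitz Hessians, we have placed the total number of evaluations between the orders $\eps^{-8/7}$ and $\eps^{-5/4}$, and its exact order remains open. The lower bound uses a dimension that grows very rapidly with $1/\eps$, so it does not exclude better rates in a fixed dimension or for a single fixed problem. Assumption (G4) concerns the exact Hessian and cannot be obtained by modifying a Hessian approximation. Finally, Algorithm 2.1 needs a feasible starting point and the constant $M$, and we have not tested it numerically. An adaptive version, for example with a filter as in \cite{Pei}, would be of practical interest.

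\end{document}
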